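\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\MM}{\mathbb M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[The norm of a random PPT state]{The largest eigenvalue of log-concave
matrices with local unitary symmetry \\ and the norm of a random PPT state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a log-concave random Hermitian matrix on
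$\C^{n_1}\otimes\C^{n_2}$ with vanishing partial traces, whose law is invariant
under local unitaries, and prove that it has no outliers. With $N=n_1n_2$ and
mean square eigenvalue one, its largest eigenvalue exceeds the average of the $k$
largest ones by at most $C(k/N)^{1/6}$ in expectation.
For a state $\rho$ uniformly distributed in the set of states with positive
partial transpose, and $n_1,n_2\to\infty$, we find the limiting level density
and show that $N\|\rho\|\to 2.8509\ldots$ in probability. This answers a question
of Szyma\'nski, Collins, Szarek and \.Zyczkowski and corrects the density they
conjectured.
\end{abstract}

\maketitle

\section{Introduction}

Our subject is the spectrum of a typical element of a convex set of bipartite
quantum states. The sets that matter in the theory of entanglement are invariant
under local unitaries only, so no formula for the joint density of the
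eigenvalues is available. Theorem \ref{main} in Section 2 shows that convexity and
local symmetry suffice to exclude outliers: for a log-concave, locally invariant
random matrix with vanishing partial traces, the largest eigenvalue sticks to the
bulk of the spectrum. The constants do not depend on the law or on the dimensions.

The motivation comes from \cite{CKKSZ}, where a version of the {\sl hit and run}
algorithm was proposed as a tool to study random states with positive partial
transpose (PPT). The experiment was carried out with hit and run in \cite{SCSZ}.
To describe its outcome, consider the probability measures
\begin{equation}\label{mub}
\mu_b(dx)=\frac{4}{\pi b^3}\sqrt{\frac{b-x}{x}}\,
\bigl(b(b-2)+2(4-b)x\bigr)\,dx,\qquad 0<x<b,
\end{equation}
where $2\le b\le4$. If $\rho$ is uniform among all states of size $N$, the level
density of $N\rho$ tends to the Marchenko--Pastur law $\mu_4$, and
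$N\|\rho\|\to4$. For PPT states the authors of \cite{SCSZ}, guided by their data
and by \cite{Au,DM}, conjectured the level density $\mu_3$. They left as an open
question whether $N\|\rho\|\le4-\varepsilon$ asymptotically almost surely, for
some $\varepsilon>0$. We prove that, as both local dimensions grow, the level
density tends to $\mu_{b_*}$ and $N\|\rho\|\to b_*$, where $b_*=2.8509\ldots$ is
the only root in $[2,4]$ of
\begin{equation}\label{cubic}
b^3=32\,(b-2)^2 .
\end{equation}

Convergence of the norm is known for unitarily invariant matrix models with a
strictly convex polynomial potential \cite{GS}. A PPT state has a much smaller
symmetry group, two hard walls and no strict convexity, and we use a different
mechanism. A topological argument forces the top eigenvalue to be highly
degenerate somewhere in a family of samples, and concentration of measure shows
that all members of the family have nearly the same spectrum. Topologically
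forced degeneracies go back to \cite{Lax,FRS}. Our parity count uses the
Borsuk--Ulam argument on products of spheres from \cite{Ra}. The concentration
rests on the recent proof of the Kannan--Lov\'asz--Simonovits conjecture
\cite{BKL}.

Sections 3 and 4 deal with the bulk. There we solve a matrix model in which a
convex potential acts on a matrix and on its partial transpose. The Feynman graphs
of related tensor models were analysed in \cite{BDR}. Section 5 applies the results
to convex sets of states and contains the theorem on PPT states,
Theorem \ref{ppt}.

\section{The largest eigenvalue of log-concave matrices}

Let $n_1,n_2\ge2$ and $N=n_1n_2$. By $\MM$ and $\HH$ we denote the spaces of all
and of Hermitian matrices on $\C^{n_1}\otimes\C^{n_2}$. We write $\tau=N^{-1}\Tr$,
$\|X\|$ for the operator norm and $|X|=(\Tr X^*X)^{1/2}$. Lipschitz constants refer
to $|\cdot|$. The eigenvalues of a Hermitian matrix are
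$\lambda_1\ge\lambda_2\ge\cdots$, and
$$
\Lambda_k=(\lambda_1+\cdots+\lambda_k)/k .
$$
By the Hoffman--Wielandt inequality $\Lambda_k$ is $k^{-1/2}$--Lipschitz.

Let $\HH^\circ\subset\HH$ consist of the matrices with both partial traces zero,
and let $X^\circ$ be the orthogonal projection of $X$ onto $\HH^\circ$. This space
has dimension $d=(n_1^2-1)(n_2^2-1)\ge N^2/2$. The local unitaries $U_1\otimes U_2$
act on it irreducibly by conjugation, and only scalars commute with all of them.
In this section $C$ denotes universal constants.

{\bf Definition}. A random matrix is {\bf locally invariant} if its law is
preserved by conjugation with every local unitary. A random vector is
{\bf $\kappa$--log-concave} if it has a density on some linear subspace which is the
product of $e^{-\kappa|x|^2/2}$ and a log-concave function.

By Pr\'ekopa's theorem the second property is preserved by linear contractions.

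We begin with the topological step. Let $K=2^j$ with $j\ge1$, and $m=2j$. On
$\C^K\otimes\C^M=(\C^2)^{\otimes j}\otimes\C^M$ let $R_1,\ldots,R_m$ be the Pauli
matrices $\sigma_x,\sigma_z$ of the individual qubits. Consider the product of spheres
$$
\cE=S^1\times S^2\times S^4\times\cdots\times S^{2^{m-1}},\qquad \dim\cE=K^2-1 .
$$
A map $A$ from $\cE$ to the Hermitian matrices on $\C^K\otimes\C^M$ is
{\sl equivariant} if, for each $i$, replacing $z_i$ by $-z_i$ in
$z=(z_1,\ldots,z_m)$ changes $A(z)$ into $R_iA(z)R_i$. For $S\subset\{1,\ldots,m\}$
let $W_S$ be the Pauli string on $\C^K$ which anticommutes with $R_i$ exactly when
$i\in S$. The strings with $S\neq\emptyset$ form a basis of the traceless Hermitian
matrices on $\C^K$.

\begin{lemma}\label{top}
For every continuous equivariant map $A$ there is $z\in\cE$ such that
$\lambda_1(A(z))=\cdots=\lambda_K(A(z))$.
\end{lemma}

\begin{proof}
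The group $\mathbb Z_2^m$ acts freely on $\cE$ by sign changes, and on matrices by
conjugation with the $R_i$. Thus equivariant maps are the sections of a vector
bundle over the closed manifold $B=\cE/\mathbb Z_2^m$. The matrices whose top
eigenvalue has multiplicity exactly $l$ form an invariant submanifold $\Sigma_l$ of
codimension $l^2-1$. Its normal space consists of the traceless Hermitian matrices
on the top eigenspace. The set $\Sigma=\bigcup_{l\ge K}\Sigma_l$ is closed.

Call a smooth section generic if it is transversal to all $\Sigma_l$, $l\ge K$.
Two generic sections can be joined by a homotopy with the same property. Since
$\dim B+1=K^2<(K+1)^2-1$, the homotopy misses $\Sigma_l$ for $l>K$. The preimage
of $\Sigma$ is therefore a compact one-dimensional manifold with boundary in
$B\times\{0,1\}$. So the parity of the number of points at which a generic section
meets $\Sigma$ does not depend on the section. If a continuous section missed
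$\Sigma$, so would a smooth approximation of it, and the parity would be even.

We now show that it is odd. Denote the $2^{i-1}+1$ coordinates of $z_i$ by $t_i$
and $y_S$, where $S$ runs over the sets with $\max S=i$. Put
$$
H(z)=\sum_{S\ne\emptyset}y_S\Bigl(\prod_{l\in S,\ l<\max S}t_l\Bigr)W_S,
\qquad A_0(z)=(I+H(z))\otimes e_1e_1^* .
$$
The map $A_0$ is equivariant. As $H$ is traceless, $A_0(z)\in\Sigma$ if and only if
$H(z)=0$. By induction on $i$, this equation forces $y_S=0$ for $\max S=i$, and
hence $t_i=\pm1$. It thus has exactly one solution in $B$. There the $y_S$ are local
coordinates and $\partial H/\partial y_S=\pm W_S$, so $A_0$ is generic.
\end{proof}

To produce equivariant maps we use Caffarelli's contraction theorem \cite{Ca}.

\begin{theorem}\label{caff}
The optimal transport map for the quadratic cost from the standard Gaussian
measure on a Euclidean space to a $\kappa$--log-concave density on this space,
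$\kappa>0$, is $\kappa^{-1/2}$--Lipschitz.
\end{theorem}

\begin{lemma}\label{step}
Let $A$ be a $\kappa$--log-concave Hermitian matrix on $\C^K\otimes\C^M$ whose law
is invariant under conjugation with each $R_i$. Then
$\E\Lambda_{K/2}(A)-\E\Lambda_K(A)\le C\sqrt{K/\kappa}$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the orthogonal projection onto the subspace carrying the law of $A$,
followed by the map of Theorem \ref{caff}. The optimal map is unique, so $\Theta$
commutes with conjugation by each $R_i$. The function
$F=(\Lambda_{K/2}-\Lambda_K)\circ\Theta$ is Lipschitz with constant
$\ell=3/\sqrt{K\kappa}$.

The Hermitian matrices split orthogonally into the spaces $\HH_S$ of Hermitian
matrices of the form $W_S\otimes A'$. Let
$\gamma_S:\bigotimes_{i\in S}\R^{2^{i-1}+1}\to\HH_S$ be linear maps whose entries are
independent standard Gaussians, and set
$$
G(z)=\sum_S\gamma_S\Bigl(\bigotimes_{i\in S}z_i\Bigr),\qquad z\in\cE .
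$$
This field is equivariant and each $G(z)$ is a standard Gaussian vector. By Lemma
\ref{top}, applied to $\Theta\circ G$, the process $\xi_z=F(G(z))$ always has a zero.
Hence, for a fixed point $z^0$,
\begin{equation}\label{sup}
\E\Lambda_{K/2}(A)-\E\Lambda_K(A)=\E\xi_{z^0}\le\E\sup_z(\xi_{z^0}-\xi_z).
\end{equation}

We estimate the increments by the method of \cite{Pi}. Join $z'$ to $z$ by a
shortest geodesic of $\cE$, of length $r$, parametrized by $[0,1]$. Along it the unit
vector $\bigotimes_{i\in S}z_i$ moves with speed at most $r$, orthogonally to itself.
So at each time $\dot G$ is independent of $G$ and has covariance at most $r^2I$.
For smooth $F$ write $\xi_z-\xi_{z'}=\int_0^1\langle\nabla F(G),\dot G\rangle$.
Jensen's inequality gives
$$
\E e^{t(\xi_z-\xi_{z'})}\le e^{t^2\ell^2r^2/2},
$$
and this extends to Lipschitz $F$ by approximation. By Gaussian concentration the
same bound holds with $2$ in place of $r$. The process is thus subgaussian for
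$\ell$ times the geodesic distance truncated at $2$.

Cover the $i$th sphere by balls of radius $r2^{i-m-1}$. This shows that the logarithm
of the covering number of $\cE$ at scale $r$ is at most
$$
\sum_{i=1}^m2^i\log\bigl(1+\pi2^{m+1-i}/r\bigr)\le CK^2r^{-1/2},
$$
where we used $\log(1+x)\le\sqrt x$. By Dudley's inequality \cite{Ve} the right side
of (\ref{sup}) is at most $C\ell K\int_0^2r^{-1/4}dr$. This proves the lemma.
\end{proof}

A log-concave law need not be $\kappa$--log-concave for any $\kappa>0$. We shall tilt
it, and control the tilt by the first part of the next theorem. That part is the
Kannan--Lov\'asz--Simonovits conjecture, proved by Bizeul, Klartag and Lehec
\cite{BKL} and by Song and Zhang. The second part is the slicing theorem \cite{KL},
which we need in Section 5.

\begin{theorem}\label{kls}
Let $\xi$ be a log-concave vector in $\R^d$ with identity covariance. Then
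$\Var F(\xi)\le C\,\E|\nabla F(\xi)|^2$ for all locally Lipschitz $F$. Moreover, the
density of $\xi$ is at most $C^d$.
\end{theorem}

\begin{lemma}\label{tilt}
Let $Y\in\HH^\circ$ be log-concave and locally invariant, and $u=\E\tau(Y^2)$. For
$s\ge0$ let the law of $Y_s$ be that of $Y$ reweighted by $e^{-sN|Y|^2}$. Then for
every $1$--Lipschitz function $F$
$$
\Var F(Y)\le Cu/N,\qquad |\E F(Y_s)-\E F(Y)|\le Csu^{3/2}\sqrt N .
$$
Moreover $N^{-2}\log\E e^{-sN|Y|^2}\le-su+Cs^2u^2$.
\end{lemma}

\begin{proof}
Put $u(s)=\E\tau(Y_s^2)$, so that $u'(s)=-\Var|Y_s|^2\le0$. By irreducibility $Y_s$
is centred with covariance $(Nu(s)/d)I$. By Theorem \ref{kls} its Poincar\'e constant
is at most $Cu/N$. Hence $\Var F(Y_s)\le Cu/N$ and $\Var|Y_s|^2\le Cu^2$. It remains
to integrate the identities
\[
\frac d{ds}\E F(Y_s)=-N\Cov(F(Y_s),|Y_s|^2),\qquad
\frac d{ds}\log\E e^{-sN|Y|^2}=-N^2u(s).\qedhere
\]
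\end{proof}

We can now prove the general estimate.

\begin{theorem}\label{main}
Let $Y$ be a log-concave, locally invariant random matrix in $\HH^\circ$. Then for
all $1\le k\le N$
$$
\E\lambda_1(Y)\ \le\ \E\Lambda_k(Y)+C\Bigl(\frac kN\Bigr)^{1/6}\sqrt{\E\tau(Y^2)} .
$$
\end{theorem}

\begin{proof}
We may assume $\E\tau(Y^2)=1$. Suppose first that $k\le N/4$ and put
$\delta=2\sqrt{k/N}$. For $a=1,2$ let $K_a$ be the largest power of two not exceeding
$\max(1,\delta n_a)$, and $n_a'$ the largest multiple of $K_a$ not exceeding $n_a$.
Then $n_a'\ge(1-\delta)n_a$ and $K_1K_2\ge k$. Let $Y'$ be the compression of $Y$ to
$\C^{n_1'}\otimes\C^{n_2'}$.

If $K\ge2$ divides $K_1K_2$, this space factorizes as $\C^K\otimes\C^M$ with every
qubit belonging to one of the two parties. The $R_i$ then extend to local unitaries
of the whole space. So Lemma \ref{step} applies to the compression of $Y_s$, with
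$\kappa=2sN$. Together with Lemma \ref{tilt} it yields
$$
\E\Lambda_{K/2}(Y')-\E\Lambda_K(Y')\le C\sqrt{\frac K{sN}}+Cs\sqrt{\frac NK}
=2C\Bigl(\frac KN\Bigr)^{1/6}\qquad\text{for }s=\Bigl(\frac KN\Bigr)^{2/3}.
$$
Sum over $K=2,4,\ldots$ up to the least power of two which is at least $k$. By
interlacing we obtain $\E\lambda_1(Y')\le\E\Lambda_k(Y)+C(k/N)^{1/6}$.

Next we undo the compression. The law of $\lambda_1(Y')$ is unchanged if the subspace
is rotated by an independent Haar local unitary. Let $\Pi$ be the projection onto
the rotated subspace, $v$ a unit top eigenvector of $Y$, and $q=|v-\Pi v|^2$. Then
$\E(q\,|\,Y)\le2\delta$ and
$$
\lambda_1(Y)-3q\|Y\|\le\langle\Pi v,Y\Pi v\rangle\le(1-q)\lambda_1(Y')
\le\lambda_1(Y')+q\|Y\| .
$$
Therefore
\begin{equation}\label{almost}
\E\lambda_1(Y)\le\E\Lambda_k(Y)+C(k/N)^{1/6}+16\sqrt{k/N}\ \E\|Y\| .
\end{equation}

It remains to check that $\E\|Y\|\le C$, which is clear for $N<2^{12}$. Otherwise
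apply (\ref{almost}) to $Y$ and to $-Y$ with $k=\lfloor2^{-12}N\rfloor$. Since
$\|Y\|\le\lambda_1(Y)+\lambda_1(-Y)$ and $\E\Lambda_k(\pm Y)\le\sqrt{N/k}$, we get
$\E\|Y\|\le C+\frac12\E\|Y\|$. This bound also settles the case $k>N/4$, because
$\Lambda_k(Y)\ge0$.
\end{proof}

\section{Asymptotic freeness, general setup}

From now on $O(\cdot)$, $o(\cdot)$ and limits in $N$ refer to an arbitrary sequence
of dimensions with $n_1,n_2\to\infty$. A family $A_1,\ldots,A_k$ of random elements of
$\MM$, with $k$ fixed, is called {\bf regular} if its joint law is invariant under
simultaneous conjugation by local unitaries, it satisfies a Poincar\'e inequality
on $\MM^k$ with constant $O(1/N)$, and $\E\tau(A_i)=O(1)$. For a nonempty set
$B\subset\{1,\ldots,k\}$ let $\kappa_B\in\MM^{\otimes B}$ be the joint cumulant tensor
of $(A_i)_{i\in B}$.

\begin{lemma}\label{cum}
For a regular family the Euclidean norm of $\kappa_B$ is $O(N^{1-|B|/2})$.
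\end{lemma}

\begin{proof}
For $|B|=1$ this holds because $\E A_i$ is a bounded scalar. In general let
$\mathsf A_B\in\MM^{\otimes B}$ be the Appell tensor, that is, the coefficient of
$\bigotimes_{i\in B}t_i$ in the formal series
$e^{\sum\langle t_i,A_i\rangle}/\E e^{\sum\langle t_i,A_i\rangle}$. It has mean zero for
$B\neq\emptyset$. It is affine in each $A_i$, $i\in B$, with linear part
$A_i\otimes\mathsf A_{B\setminus i}$. Also $\kappa_{B\cup h}=\E(A_h\otimes\mathsf A_B)$
for $h\notin B$.

The Poincar\'e inequality and induction on $|B|$ give
$\E|\langle t,\mathsf A_B\rangle|^2=O(N^{-|B|})|t|^2$, uniformly over deterministic
tensors $t$. For a unit vector $e\in\MM$ we have $\Var\langle e,A_h\rangle=O(1/N)$. By
the Cauchy--Schwarz inequality, the contraction of $\kappa_{B\cup h}$ with $e$ has
squared norm $O(N^{-|B|-1})$. We conclude by summing over the $N^2$ vectors of an
orthonormal basis.
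\end{proof}

Let $\Gamma$ be the transposition of the second tensor factor. For
$T\subset\{1,2\}$ let $L_T(A):\MM\to\MM$ be multiplication by $A$, from the right in
the factors belonging to $T$ and from the left in the others:
\begin{align*}
L_\emptyset(A)X&=AX, & L_{\{1,2\}}(A)X&=XA,\\
L_{\{2\}}(A)X&=\Gamma(\Gamma A\cdot\Gamma X), &
L_{\{1\}}(A)X&=\Gamma(\Gamma X\cdot\Gamma A).
\end{align*}
We call $T$ the {\sl type}. The types in the first row have {\sl colour} $1$ and
those in the second row have colour $2$. For a random operator $D$ on $\MM$ put
$\phi(D)=N^{-2}\E\Tr D$.

The next proposition is a form of $\varepsilon$--freeness. For independent,
unitarily invariant matrices acting on overlapping tensor factors see \cite{CC}.
Here the matrices may be dependent.

\begin{proposition}\label{words}
For a regular family, $\phi(L_{T_1}(A_1)\cdots L_{T_k}(A_k))=O(1)$. This quantity
is $o(1)$ if all $\E A_i=0$ and no type is repeated within a run of consecutive
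factors of the same colour.
\end{proposition}

\begin{proof}
For a pair $\sigma=(\sigma_1,\sigma_2)$ of permutations let $P_\sigma$ be the
tensor representing the functional which, in the $a$th factor, takes the product of
the traces along the cycles of $\sigma_a$. With $\#$ denoting the number of cycles,
$\langle P_\gamma,P_\sigma\rangle=\prod_an_a^{\#(\gamma_a^{-1}\sigma_a)}$. In particular
these tensors are asymptotically orthogonal. By Schur--Weyl duality and Lemma
\ref{cum}, $\kappa_B$ is a combination of the $P_\sigma$, with $\sigma_1,\sigma_2$
permuting $B$, whose coefficients are $O(N^{1-|B|})$.

Let $\gamma_a$ have as cycles the set $\{i:a\notin T_i\}$ in increasing order and
the set $\{i:a\in T_i\}$ in decreasing order, empty sets being omitted. The quantity
to be estimated equals
$\prod_an_a^{-\#\gamma_a}\langle P_\gamma,\E A_1\otimes\cdots\otimes A_k\rangle$.
By the moment--cumulant formula it is a sum of terms
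$$
O(1)\prod_{a=1,2}n_a^{\,|\pi|-k+\#(\gamma_a^{-1}\sigma_a)-\#\gamma_a},
$$
indexed by partitions $\pi$ of $\{1,\ldots,k\}$ and pairs $\sigma$ preserving every
block of $\pi$. We have $|\pi|\le\#\sigma_a$ and
$\#\sigma_a+\#(\gamma_a^{-1}\sigma_a)\le k+\#\gamma_a$, so no exponent is positive.
This is the first claim.

If both exponents vanish, the blocks of $\pi$ are the cycles of each $\sigma_a$, and
$\sigma_a$ lies on a geodesic from the identity to $\gamma_a$. The blocks then form
a noncrossing partition of every cycle of $\gamma_a$, see \cite{Bi}. Hence the type is
constant on each block. Blocks of different colours lie in a common cycle of
$\gamma_1$ or $\gamma_2$, so they do not cross.

Under the assumptions of the second claim, partitions with a singleton contribute
zero. Suppose that $\pi$ has no singleton and both exponents vanish. Take $i<i'$ in
a common block with $i'-i$ minimal. They have the same type, so some $h$ between them
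has the other colour. The block of $h$ lies strictly between $i$ and $i'$ and has at
least two elements. This contradicts minimality.
\end{proof}

\section{The model with soft walls and its level density}

\subsection{Description of the model}
Let $V$ be a smooth function with $0<\alpha\le V''\le\beta$. We normalize the
Lebesgue measure on $\HH$ so that $e^{-N|X|^2/2}dX$, the GUE law, has mass one.
Consider the probability measure
$$
P_V(dX)=Z_V^{-1}e^{-NU(X)}dX,\qquad U(X)=\Tr V(X)+\Tr V(\Gamma X),
$$
with expectation $\E_V$. It is locally invariant and $\Gamma$--invariant. By the
Brascamp--Lieb inequality its Poincar\'e constant is at most $1/(2\alpha N)$.

Write $\hat\mu$ for the empirical spectral measure of $X$, and $\bar x_N$, $v_N$ for
the mean and variance of $\E_V\hat\mu$. For a function $f$ put
$$
f_1(X)=f(X),\qquad f_2(X)=\Gamma f(\Gamma X),\qquad
f^{[1]}(x,y)=\frac{f(x)-f(y)}{x-y}.
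$$
Both $f_1$ and $f_2$ commute with conjugation by local unitaries, and they are
Lipschitz if $f$ is. A {\sl test function} is a smooth real function with bounded
derivative. For such $f$, integration by parts gives
\begin{equation}\label{sd}
\E_V\iint f^{[1]}d\hat\mu\,d\hat\mu
=\E_V\hat\mu(fV')+\E_V\tau\bigl(f_1(X)\,V_2'(X)\bigr).
\end{equation}
Taking $f=1$ and $f=x$ we find
\begin{equation}\label{virial}
\E_V\hat\mu(V')=0,\qquad\E_V\hat\mu(xV')=1/2 .
\end{equation}
The Poincar\'e inequality gives $v_N\le1/(2\alpha)$, and then (\ref{virial}) shows that
$\bar x_N=O(1)$. So $(X,X,X,X)$ is a regular family, and $\E_V\hat\mu(x^4)=O(1)$ by
Proposition \ref{words}.

\subsection{The limiting level density}
We have to evaluate the last term of (\ref{sd}). For random matrices put
$c(A,B)=\E\tau((A-\E A)(B-\E B))$, so that $c(X,X)=v_N$.

\begin{lemma}\label{dec}
Under $P_V$, for all test functions $f,g$,
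$$
v_N\,c(f_1(X),g_2(X))=c(f_1(X),X)\,c(X,g_2(X))+o(1).
$$
\end{lemma}

\begin{proof}
Let $X_t$ be the stationary solution of
$dX_t=-\nabla U(X_t)dt+\sqrt{2/N}\,dB_t$. By convexity, $X_t$ is $1$--Lipschitz in
$X_0$ and $\sqrt{2t/N}$--Lipschitz in the Brownian path for the Cameron--Martin norm.
Therefore $(X_{t_1},\ldots,X_{t_k})$ is regular for all fixed times.

{\it Step 1: freeness.} Let $\cA_j$ be the algebra generated, with bounded
deterministic coefficients, by the operators $L_T(u_j(X_t))$, where $T$ has colour $j$
and $u$ is bounded and Lipschitz. Its elements are bounded in norm uniformly in $N$.
They are combinations of operators $L_T(A)L_{T^c}(A')$, in which $A$ and $A'$ are
Lipschitz functions of finitely many $X_t$ commuting with local conjugations. Such
matrices form regular families.

Put $QD=D-\phi(D)I$. After centring $A$ and $A'$, Proposition \ref{words} shows that
for $D\in\cA_j$ the operator $QD$ is, up to a scalar $o(1)$, a combination of operators
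$L_T(A)$ and $L_T(A)L_{T^c}(A')$ with centred matrices. By the same proposition
\begin{equation}\label{free}
\phi\bigl((QD_1)\cdots(QD_l)\bigr)=o(1)
\end{equation}
whenever the $D_i$ are taken alternately from $\cA_1$ and $\cA_2$.

Let $\cW$ be the span, with bounded coefficients, of the nonempty products in
(\ref{free}) with $D_l\in\cA_1$. Centring the leftmost factor shows that
$\cA_2\cW\subset\cW$ and $\cA_1\cW\subset\cW+\C I$. With (\ref{free}) it follows that for
$H\in\cA_1\cup\cA_2$ the map $D\mapsto Q(HD)$ preserves $\cW$ up to errors of norm $o(1)$.
Consequently
\begin{equation}\label{vanish}
\phi\bigl(G\,Q(H_k\,Q(\cdots Q(H_1\,QF)\cdots))\bigr)=o(1)
\end{equation}
for $F\in\cA_1$, $G\in\cA_2$ and $H_i\in\cA_1\cup\cA_2$.

The derivative of $f_j$ at $X$ is $Df_j(X)=f^{[1]}(L_T(X),L_{T^c}(X))$, with $T$ of
colour $j$. The bounded continuous function $f^{[1]}$ can be approximated, boundedly
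and uniformly on compact sets, by finite sums of products of bounded Lipschitz
functions of one variable. The measures $\E_V\hat\mu$ are tight. So $Df_j(X_t)$ is
approximated in $L^2(\phi)$, uniformly in $N$, by elements of $\cA_j$ with a common
norm bound. Hence (\ref{vanish}) remains true for such derivatives.

{\it Step 2: the covariance.} Put $H(t)=DV_1'(X_t)+DV_2'(X_t)$, so that
$2\alpha\le H(t)\le2\beta$. Let $J(t,s)$ solve $\partial_tJ=-H(t)J$ with $J(s,s)=I$. It is
the derivative of $X_t$ with respect to $X_s$. The covariance formula of \cite{HS} reads
$$
\Cov(a,b)=\frac1N\int_0^\infty
\E\langle J(t,0)\nabla a(X_0),\nabla b(X_t)\rangle\,dt .
$$
We sum it over an orthonormal basis of $\HH$. With $F=Df_1(X_0)$ and
$G(t)=Dg_2(X_t)$ this gives
\begin{equation}\label{hs}
c(f_1(X),g_2(X))=\int_0^\infty\phi\bigl(G(t)J(t,0)F\bigr)\,dt .
\end{equation}

Let $Y(t)$ solve $\dot Y=-Q(H(t)Y)$ with $Y(0)=QF$. Then $\phi(Y(t))=0$, and the norm of
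$Y(t)$ in $L^2(\phi)$ is at most $\|f'\|_\infty e^{-2\alpha t}$. By Duhamel's formula
$$
J(t,0)F=Y(t)+\phi(F)J(t,0)-\int_0^t\phi(H(s)Y(s))\,J(t,s)\,ds .
$$
Insert this into (\ref{hs}) and use stationarity. With
$\theta=\phi(F)-\int_0^\infty\phi(H(s)Y(s))ds$, which does not depend on $g$, we get
$$
c(f_1(X),g_2(X))=\theta\,c(X,g_2(X))+\int_0^\infty\phi(G(t)Y(t))\,dt .
$$
For $g(x)=x$ the integral is zero, so $\theta v_N=c(f_1(X),X)$. For general $g$ expand
$Y(t)$ in its Dyson series. The $k$th term of $\phi(G(t)Y(t))$ is at most
$\|f'\|_\infty\|g'\|_\infty(2\beta t)^k/k!$ in modulus, and it tends to zero by
(\ref{vanish}). Thus $\phi(G(t)Y(t))\to0$ for each $t$, and the integral is $o(1)$ by
dominated convergence.
\end{proof}

The {\sl equilibrium measure} of a potential $W$ is the probability measure which
minimizes the energy $\int W\,d\nu-\iint\log|x-y|\,d\nu\,d\nu$, see \cite{ST}.

\begin{proposition}\label{soft}
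Let $\mu$ be a weak limit point of $\E_V\hat\mu$, with mean $\bar x$ and variance $v$.
Then $v>0$ and $\mu$ is the equilibrium measure of
$W(x)=V(x)+(x-\bar x)^2/(4v)$.
\end{proposition}

\begin{proof}
Along the subsequence, integrals of continuous functions of quadratic growth converge,
since the fourth moments are bounded. Also $\hat\mu\to\mu$ in probability, by the
Poincar\'e inequality. From (\ref{virial}) we get $\Cov_\mu(x,V')=1/2$, so $v>0$. Now
(\ref{sd}) and Lemma \ref{dec} yield
\begin{equation}\label{sdlim}
\iint f^{[1]}\,d\mu\,d\mu=\int fW'\,d\mu\qquad\text{for all test functions }f.
\end{equation}
The equilibrium measure $\nu$ of $W$ satisfies the same equation, as the variation
$x\mapsto x+tf(x)$ shows.

The choice $f(x)=\arctan(l(x-x_0))$ with $l\to\infty$ shows that $\mu$ and $\nu$ have no
atoms. By approximation and Fatou's lemma, (\ref{sdlim}) holds with ``$\le$'' for all
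nondecreasing $f\in L^2(\mu)$, and likewise for $\nu$. Let $(x,y)$ and $(x',y')$ be
independent copies of the monotone coupling of $\mu$ and $\nu$. Apply the inequality to
the two monotone transport maps, and the equality to the identity map:
$$
\E\bigl(yW'(x)+xW'(y)\bigr)\ge\E\Bigl(\frac{y-y'}{x-x'}+\frac{x-x'}{y-y'}\Bigr)
\ge2=\E\bigl(xW'(x)+yW'(y)\bigr).
$$
So $\E(x-y)(W'(x)-W'(y))\le0$, which forces $x=y$. Thus $\mu=\nu$.
\end{proof}

\subsection{Case where the walls become steep}
Fix a smooth function $w$ with $w=0$ on $[0,\infty)$, $0\le w''\le1$, and $w''=1$ on
$(-\infty,-1]$. Then $w(y)\ge\frac12(y+1)_-^2$, where $y_-=\max(-y,0)$. Fix also a
nonnegative convex test function $h$ with bounded $h''$. For $0<\eta\le1$ and
$0\le s\le1$ set
$$
V_{\eta,s}(x)=x/2+w(x/\eta)+\eta x^2+sh(x).
$$

\begin{lemma}\label{steep}
Let $\mu^{\eta,s}$ be any weak limit point of $\E_V\hat\mu$ for $V=V_{\eta,s}$. These
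measures are supported in a fixed compact set, and $\mu^{\eta,s}\to\mu_{b_*}$ as
$(\eta,s)\to(0,0)$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $h$. We have $V(x)\ge|x|/2-C$ everywhere and
$V\le C$ on $[0,6]$. By convexity and (\ref{virial}),
$\mu^{\eta,s}(V)\le V(0)+1/2$, so $|\bar x|\le C$.

For large $N$ the set where $\|X-3I\|\le3$ and $\|\Gamma X-3I\|\le3$ has Lebesgue
measure at least $1/2$, by comparison with the GUE. Hence $Z_V\ge e^{-CN^2}$ and the
density of $P_V$ is at most $e^{CN^2}$. The ball $|X-\bar x_NI|^2\le2Nv_N$ has probability
at least $1/2$ and measure at most $(Cv_N)^{N^2/2}$. Thus $v\ge1/C$.

The potential $W$ of Proposition \ref{soft} therefore satisfies $W\le C$ on $[0,1]$, so
the minimal energy is at most $C$. On the support of the equilibrium measure $\mu$ the
function $x\mapsto\int(\frac12W(x)+\frac12W(y)-\log|x-y|)\,d\mu(y)$ does not exceed the
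minimal energy. Since $W(x)\ge|x|/2-C$, the supports are uniformly bounded.

Let now $\mu$ be a limit point as $(\eta,s)\to(0,0)$, with mean $\bar x$ and variance $v$.
The bound on $\mu^{\eta,s}(V)$ shows that $\mu$ lives on $[0,\infty)$. By lower
semicontinuity of the energy, $\mu$ is the equilibrium measure on $[0,\infty)$ of
$$
W_0(x)=x/2+(x-\bar x)^2/(4v).
$$
Stationarity under dilations gives $\mu(xW_0')=1$, that is, $\bar x=1$.

The equilibrium measure of a quadratic potential on the half-line is known
\cite{DM,ST}. Either it is the unconstrained semicircle law, which is excluded here
because $\mu(W_0')=1/2\neq0$, or it has a density
$$
\frac1{2\pi}\sqrt{\frac{4a-x}x}\,(c_0+c_1x)\quad\text{on }(0,4a),\qquad
c_0\ge0,\quad c_1=W_0''=\frac1{2v}.
$$
The moments of order $0,1,2,3$ of $\frac1{2\pi}\sqrt{(4a-x)/x}$ are
$a,a^2,2a^3,5a^4$. As the mass and the mean equal one,
$$
c_0=\frac{2a-1}{a^2},\qquad c_1=\frac{1-a}{a^3},\qquad v=3a-a^2-1 .
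$$
So $\frac12\le a<1$ and $\mu=\mu_{4a}$. The condition $c_1v=1/2$ becomes
$a^3=2(2a-1)^2$, which is (\ref{cubic}) for $b=4a$. Its solution is unique, because
$(2a-1)^2/a^3$ increases from $0$ to $1$ on $[\frac12,1]$.
\end{proof}

\section{Applications to quantum information theory}

\subsection{Sets invariant under local filtering}
Let $\cC\subset\HH$ be a closed convex cone of positive matrices with nonempty
interior. Assume that it is preserved by {\sl local filtering}, that is, by
$X\mapsto(A\otimes B)X(A\otimes B)^*$ for all invertible $A,B$. The PPT states, the
separable states and the states of Schmidt number at most $r$ generate such cones.

Let $X$ have density proportional to $e^{-N\Tr X}$ on $\cC$. Then $\rho=X/\Tr X$ is
uniform among the states in $\cC$. It is independent of $\tau(X)$, which has mean $1$
and variance $N^{-2}$.

\begin{lemma}\label{apriori}
With a universal constant $C$,
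$$
\E\|X-I-X^\circ\|^2\le\frac C{\min(n_1,n_2)^2},\qquad u:=\E\tau((X^\circ)^2)\le C .
$$
\end{lemma}

\begin{proof}
As in \cite{LA}, filtering determines the law of the partial traces. The map
$X\mapsto(A\otimes I)X(A\otimes I)^*$ has Jacobian $|\det A|^{2Nn_2}$ and sends $Y=\Tr_2X$
to $AYA^*$. So $Y$ has density proportional to $(\det Y)^{Nn_2-n_1}e^{-N\Tr Y}$. This
means that $Y/n_2$ is the sample covariance matrix of $Nn_2$ standard complex Gaussian
vectors in $\C^{n_1}$. Hence $\E\|Y/n_2-I\|^2\le C/n_2^2$, see \cite{Ve}. The same
applies to $\Tr_1X$. The first claim follows from
$$
X-X^\circ=n_2^{-1}\Tr_2X\otimes I+n_1^{-1}I\otimes\Tr_1X-\tau(X)I .
$$

For a standard Gaussian vector $G$ in $\HH$, the set $\{X\ge0:\tau(X)\le2\}$ has Gaussian
width at most $2N\E\|G\|\le CN^{3/2}$. By Urysohn's inequality its projection onto
$\HH^\circ$ has Euclidean volume at most $(C/\sqrt N)^d$. This projection contains
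$X^\circ$ with probability at least $1/2$. The covariance of $X^\circ$ is $(Nu/d)I$, so by
Theorem \ref{kls} its density is at most $(C\sqrt{N/u})^d$. Thus
$1/2\le(C/\sqrt u)^d$.
\end{proof}

Theorem \ref{main}, applied to $X^\circ$, now gives the following.

\begin{corollary}\label{cones}
If $\rho$ is uniform among the states in a cone $\cC$ as above, then for all
$1\le k\le N$
$$
\E\,N\|\rho\|\le\E\Lambda_k(N\rho)+C\Bigl(\frac kN\Bigr)^{1/6}+\frac C{\min(n_1,n_2)} .
$$
\end{corollary}

\subsection{States with positive partial transpose}
Let now $\cC=\{X:X\ge0,\ \Gamma X\ge0\}$, and keep the symbol $\E$ for the law of $X$
just described. Put
$$
Z(s)=\int_\cC e^{-N\Tr X-sN|X^\circ|^2}dX .
$$
We write $Z_{\eta,s}$ and $\E_{\eta,s}$ for $Z_V$ and $\E_V$ with $V=V_{\eta,s}$. The next
lemma says that softening the walls adds little mass.

\begin{lemma}\label{compare}
For large $N$, all $0<\eta\le1$ and all $s\ge0$,
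$$
Z_{\eta,0}\ \E_{\eta,0}\,e^{-sN|X^\circ|^2}\le8e^{5\eta N^2}Z(s).
$$
\end{lemma}

\begin{proof}
Let $\Psi(S_1,S_2)$ be the integral of $e^{-N\Tr X-sN|X^\circ|^2}$ over the set where
$X+S_1\ge0$ and $\Gamma(X+S_2)\ge0$. By Pr\'ekopa's theorem $\Psi$ is log-concave. It is
also invariant under simultaneous local conjugations. Averaging over them and then
translating $X$ by a scalar, we obtain
$$
\Psi(S_1,S_2)\le\Psi\bigl(\tau(S_1)I,\tau(S_2)I\bigr)
\le e^{N^2\max_j\tau(S_j)}Z(s).
$$
Take $S_1=\eta(4I+G_1)$ and $S_2=\eta(4I+\Gamma G_2)$, where $G_1,G_2$ are independent GUE
matrices. Each $\tau(G_j)$ is a centred Gaussian of variance $N^{-2}$. So the mean of
$\Psi(S_1,S_2)$ is at most $2e^{5\eta N^2}Z(s)$.

To bound this mean from below, fix $Y\in\HH$ and put $A=(Y/\eta+I)_-$. If
$\|G_j-A\|\le3$, then $Y+\eta(4I+G_j)\ge0$. The Gaussian shift inequality for symmetric
sets gives, for large $N$,
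$$
\mathbb P(\|G_j-A\|\le3)\ge e^{-N|A|^2/2}\,\mathbb P(\|G_j\|\le3)
\ge\tfrac12e^{-N\Tr w(Y/\eta)} .
$$
We use this for $Y=X$ and for $Y=\Gamma X$ and apply Fubini's theorem.
\end{proof}

\begin{theorem}\label{ppt}
Let $\rho$ be uniformly distributed in the set of PPT states on
$\C^{n_1}\otimes\C^{n_2}$, and let $n_1,n_2\to\infty$. Then the empirical spectral measure
of $N\rho$ converges weakly, in probability, to the measure $\mu_{b_*}$ given by
(\ref{mub}) and (\ref{cubic}). Moreover
$$
N\|\rho\|\ \longrightarrow\ b_*=2.8509\ldots
$$
in $L^1$, and hence in probability.
\end{theorem}

\begin{proof}
Let $v_*$ be the variance of $\mu_{b_*}$. By Lemma \ref{apriori},
$\E\tau(X^2)=1+u+o(1)\le C$. Restrict the integral $Z_{\eta,s}$ to $\cC$, where the terms
containing $w$ vanish. Jensen's inequality and $\Gamma$--invariance give
\begin{equation}\label{jensen}
N^{-2}\log\bigl(Z_{\eta,s}/Z(0)\bigr)\ge-C\eta-2s\,\E\hat\mu(h).
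\end{equation}

{\it The second moment.} Let $v_N$ refer to the potential $V_{\eta,0}$, so that
$\E_{\eta,0}|X^\circ|^2\le Nv_N$. Lemma \ref{compare}, Jensen's inequality and
(\ref{jensen}) with $s=0$ give the first inequality below. Lemma \ref{tilt} gives the
second:
$$
-sv_N-C\eta-o(1)\le N^{-2}\log\bigl(Z(s)/Z(0)\bigr)\le-su+Cs^2 .
$$
Hence $u\le v_N+Cs+C\eta/s+o(1)$ for $s>0$. Let $N\to\infty$, then $\eta\to0$, and then
$s\to0$. By Lemma \ref{steep},
\begin{equation}\label{second}
\limsup\E\hat\mu(x^2)\le1+v_*=\mu_{b_*}(x^2).
\end{equation}

{\it Convex functions.} By Jensen's inequality and Lemma \ref{compare} with $s=0$,
$$
\log Z_{\eta,s}+2sN^2\E_{\eta,s}\hat\mu(h)\le\log Z_{\eta,0}
\le\log Z(0)+5\eta N^2+\log8 .
$$
With (\ref{jensen}) this gives $\E\hat\mu(h)\ge\E_{\eta,s}\hat\mu(h)-C\eta/s-o(1)$. Taking
limits in the same order, we find
\begin{equation}\label{convex}
\liminf\E\hat\mu(h)\ge\mu_{b_*}(h).
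\end{equation}

{\it The level density.} Let $\nu$ be a weak limit point of $\E\hat\mu$. The second moments
are bounded, so (\ref{convex}) implies $\nu(h)\ge\mu_{b_*}(h)$. By uniform approximation,
$\nu((x-t)_+)\ge\mu_{b_*}((x-t)_+)$ for all $t\ge0$. Integrated over $t$, the two sides give
half of the respective second moments. By (\ref{second}) we must have equality for every
$t$, and so $\nu=\mu_{b_*}$.

For Lipschitz $f$, Lemma \ref{apriori} shows that $\hat\mu(f)-\tau(f(I+X^\circ))\to0$ in
$L^2$. By Lemma \ref{tilt} the variance of $\tau(f(I+X^\circ))$ is $O(N^{-2})$. Thus
$\hat\mu\to\mu_{b_*}$ in probability. The same holds for $N\rho=X/\tau(X)$.

{\it The norm.} Fix $0<\delta<1$ and let $k=\lceil\delta N\rceil$. Then
$$
\E\Lambda_k(N\rho)=\E\Lambda_k(X)\le b_*+\delta^{-1}\E\hat\mu((x-b_*)_+)=b_*+o(1).
$$
Corollary \ref{cones} gives $\limsup\E N\|\rho\|\le b_*+C\delta^{1/6}$, and $\delta$ is
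arbitrary. On the other hand $b_*$ belongs to the support of $\mu_{b_*}$, so
$\E(b_*-N\|\rho\|)_+\to0$. Together these bounds give convergence in $L^1$.
\end{proof}

\section{Concluding Remarks}

Theorem \ref{ppt} answers the question of \cite{SCSZ} with the optimal constant. The
conjectured level density belongs to the right family (\ref{mub}), but its edge is
$b_*$ and not $3$. The proof also shows that the mean of $N\Tr\rho^2$ tends to
$1+v_*=1.630\ldots$, while $\mu_3$ would give $27/16=1.6875$. The closeness of these
values may explain why $\mu_3$ fits the data for $N\le25$ so well. The exact limits can
serve as benchmarks for samplers such as that of \cite{CKKSZ}.

Theorem \ref{main} uses no description of the convex set. This is why Corollary
\ref{cones} covers the separable states, for which even membership is hard to decide.
Concentration alone would not suffice. If $G$ is a GUE matrix and $v$ an independent
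uniform unit vector, then $G+3vv^*$ is unitarily invariant and has Poincar\'e constant
$O(1/N)$, yet it has an outlier. What convexity adds, after a small tilt, is an
{\sl equivariant} Lipschitz representation by a Gaussian matrix.

We do not expect the exponent $1/6$ to be optimal; for the GUE the true exponent is
$2/3$. We have not determined the fluctuations of $N\|\rho\|$, and Theorem \ref{ppt} does
not cover the case in which one of the local dimensions stays bounded.

\end{document}
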